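\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Pen}{\mathcal{P}_\lambda}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{\bf Exact minimax rates in sparse semi-functional partial linear regression with an unknown single index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar response is regressed on $p_n$ linear covariates, at most $s_n$ of them relevant, and on an unknown H\"older function of an unknown projection of a curve. The oracle rate $\sqrt{s_n/n}$ for the linear coefficients was known for a local minimizer, with $p_n=o(n^{1/2})$ and the direction sought within $o(1/n)$ of its true value. We obtain the exact minimax rate when the direction is known only roughly, or not at all, and $p_n$ may grow exponentially in a power of $n$. The rate is attained by a global penalized least-squares minimizer, which also selects the relevant covariates. If the curve does not explain the linear covariates completely and the link is Lipschitz, ignoring the direction costs nothing in rate. For rougher links there is a phase transition governed by the eigenvalues of the curve, and we identify the exact logarithmic factor at the transition.
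\end{abstract}

\noindent\textit{Keywords:} Functional data analysis; Variable selection; Functional single-index model; Minimax rate; Oracle rate; Semiparametrics

\section{Introduction}

Many data sets record, for each individual, a curve and a long list of scalar measurements. A regression model for such data must reduce dimension twice. Sparsity does this for the scalar measurements, and projection on a single direction does it for the curve. It is then natural to ask whether the sparse coefficients can be estimated as accurately as if the functional effect were absent.

Positive answers are known for several neighbouring models. M\"uller and van de Geer (2015) and Yu et al.\ (2019) treat high-dimensional partial linear models with smooth components of real variables. Kong et al.\ (2016) treat linear functional effects, and Aneiros et al.\ (2015) a nonparametric functional effect with a known semimetric. Cui et al.\ (2024) allow an ultra-high-dimensional sparse Euclidean index, with a fixed number of linear covariates.

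The model combining both reductions is the sparse semi-functional partial linear single-index model (SSFPLSIM) of Novo et al.\ (2021). Their main result (Theorem 4.2 in the arXiv version) gives a local minimizer of a penalized kernel criterion whose linear part converges at the rate of the linear model. It requires $p_n=o(n^{1/2})$, small-ball and entropy conditions, and smooth conditional means for all the linear covariates. Above all, the direction ranges over a ball of radius $v_n=o(1/n)$ around the true one. The price of not knowing the direction is therefore left open.

A different line of work chooses regression weights that balance a whole class of nuisance functions (see eg Hirshberg and Wager 2021 and Armstrong et al.\ 2020). For one scalar coefficient, Gu et al.\ (2026) obtain in this way an error of order $n^{-1/2}$ plus the squared critical radius of the class, with no smoothness of the conditional mean of the covariate; see also Gu (2026) and Hu and Simchi-Levi (2026). The lower bounds in these papers use least favourable classes of a given complexity. They do not determine the rate for a prescribed class such as the functional single-index one, and they do not concern variable selection.

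This paper determines that rate for the SSFPLSIM, with no logarithmic gap. There are three ingredients: i) a matrix of balancing weights, which reduces the model to a sparse linear one for all supports at once; ii) a sharp complexity bound for H\"older functions of a Hilbertian index; iii) a lower bound in which a single link hides confounding at many scales. Section \ref{model} presents the model, Section \ref{est} the estimators and Section \ref{theory} the results. The proofs are in Appendix \ref{proofs} and the technical lemmas in Appendix \ref{lemmas}.

\section{The model}\label{model}

We observe iid triples $(Y_i,X_i,\cX_i)$ with
\begin{equation}\label{eq:model}
Y_i=X_i^\top\beta_0+m(\ip{\theta_0,\cX_i})+\varepsilon_i,\qquad \E(\varepsilon_i\mid X_i,\cX_i)=0,\qquad i=1,\dots,n.
\end{equation}
Here $X_i\in\R^{p_n}$, and $\cX_i$ lies in a separable infinite-dimensional Hilbert space $\mathcal H$. The set $S=\{j:\beta_{0j}\ne0\}$ has at most $s_n$ elements, where $1\le s_n\le p_n$. All that is known about the direction is that
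\[
\theta_0\in\Theta_n=\{\theta\in\mathcal H:\ \|\theta\|=1,\ \|\theta-\theta_*\|\le v_n\}
\]
for a given unit vector $\theta_*$ and a given $v_n\in(0,2]$. The value $v_n=2$ means that nothing is known. Fix $L\ge3$ and $\alpha\in(1/2,1]$. The link belongs to
\[
\mathcal M=\{m:[-1,1]\to[-L,L]:\ |m(t)-m(t')|\le L|t-t'|^\alpha\ \ \forall t,t'\}.
\]
The pair $(m,\theta_0)$ need not be identifiable. Our aims are to recover $S$ and to decide when $\beta_0$ can be estimated at the oracle rate $\sqrt{s_n/n}$, that of a linear model with known support.

\section{The penalized least-squares estimators}\label{est}

\subsection{Some initial notation}

We often write $p,s,v$ for $p_n,s_n,v_n$. Let $X$ be the $n\times p$ matrix with rows $X_i^\top$, and let $Y,\varepsilon\in\R^n$ collect the responses and the errors. On $\R^n$ put $\ip{a,b}_n=a^\top b/n$, with norm $\|\cdot\|_n$. The symbol $\|\cdot\|$ stands for Euclidean, Hilbert and operator norms. Set
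\[
\ell=\log\max(p,n),\qquad \tau=\sqrt{\ell/n},\qquad N(u)=\|u\|+\tau\|u\|_1\quad(u\in\R^p).
\]
The possible functional effects and their differences form the sets
\[
\mathcal F=\{(m(\ip{\theta,\cX_i}))_{i\le n}:\ m\in\mathcal M,\ \theta\in\Theta_n\}\subset\R^n,\qquad \cD=\mathcal F-\mathcal F.
\]
With $G$ an independent standard Gaussian vector, define
\[
\Omega(\xi)=\sup_{d\in\cD}|\ip{\xi,d}_n|,\qquad \widehat w=\E\big(\Omega(G)\mid\cX_1,\dots,\cX_n\big),\qquad \widehat\rho=n^{-1/2}+\psi_n+\widehat w,
\]
where $\psi_n$ is the deterministic sequence in (\ref{psi}) below.

\subsection{The estimators}

The first step replaces the kernel residuals of the linear covariates by balancing weights. For an $n\times p$ matrix $W$, let $A(W)$ be the smallest $A\ge1$ such that, for all $u,u'\in\R^p$ and $d\in\cD$,
\begin{align}
&A^{-1}\|u\|-A\tau\|u\|_1\le\|Wu\|_n\le AN(u),\label{W1}\\
&|\ip{Wu,(X-W)u'}_n|\le A\tau\{\|u\|_1N(u')+N(u)\|u'\|_1\},\label{W2}\\
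&|\ip{Wu,d}_n|\le A\{\widehat\rho N(u)+\tau\|u\|_1\|d\|_n\},\label{W3}\\
&\textstyle\max_j n^{-1}\sum_iW_{ij}^4\le A.\label{W4}
\end{align}
From now on $W$ denotes a minimizer of $A(\cdot)$. One exists, because $A(0)<\infty$ and the sublevel sets are compact. We choose it as a measurable function of the covariates alone.

The second step is a pilot fit. For a constant $C_0\ge1$, let
\begin{equation}\label{pilot}
(\bar\beta,\bar f)\in\arg\min_{\beta\in\R^p,\,f\in\mathcal F}\ \tfrac12\|Y-X\beta-f\|_n^2+C_0\tau\|\beta\|_1 .
\end{equation}
The minimum is attained. Indeed, $\mathcal M$ is compact, and $\theta$ may be restricted to the span of $\theta_*$, the curves and one further orthogonal vector. Let $\widehat\theta_0\in\Theta_n$ be a direction that produces $\bar f$.

Finally, put $\widetilde Y=Y-\bar f-(X-W)\bar\beta$. The estimator $\widehat\beta_0$ is a \emph{global} minimizer of
\begin{equation}\label{Q}
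\cQ(\beta)=\tfrac12\|\widetilde Y-W\beta\|_n^2+\sum_{j=1}^{p}\Pen(|\beta_j|),
\end{equation}
where $\Pen$ is a penalty with tuning parameter $\lambda=\lambda_n$ (set $\widehat\beta_0=0$ if there is no minimizer). The selected set is $\widehat S=\{j:\widehat\beta_{0j}\ne0\}$.

Condition (\ref{W3}) is a matrix analogue of the calibration constraint of Gu et al.\ (2026) and Gu (2026). We also borrow from them the device of proving feasibility with the true residuals, which are never estimated.

\section{Asymptotic theory}\label{theory}

\subsection{Some additional notation}

The vector $\beta_0$ is identified through the part of $X_i$ that the functional covariate does not explain. Let $\eta_i=X_i-\E(X_i\mid\mathcal Z_i)$, with one of two choices of $\mathcal Z_i$:
\begin{itemize}
\item Setting (I): $\mathcal Z_i=\ip{\theta_0,\cX_i}$ is the index, and $v_n\to0$. These are the residuals used by Novo et al.\ (2021).
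\item Setting (F): $\mathcal Z_i=\cX_i$ is the full curve, and $v_n\in(0,2]$ is arbitrary.
\end{itemize}
With $r$ as in (\ref{curve}) below, the price of the unknown direction will be
\begin{equation}\label{psi}
\psi_n=\begin{cases}
v_n^\alpha&\text{in (I)},\\
v_n^\alpha\,n^{-1/2}(\log n)^{1-\alpha/2}&\text{in (F), if $\alpha r=1/2$ and $\alpha<1$},\\
v_n^\alpha\,n^{-\alpha r}&\text{in (F), otherwise}.
\end{cases}
\end{equation}
We call the second line the \emph{critical case}. In every case $\psi_n\to0$.

\subsection{Assumptions}

\begin{description}
\item[\textit{Conditions on the functional covariate.}] For some fixed $r\ge1/2$ there are orthogonal projections $\Pi_k$, of rank at most $k$, such that
\begin{equation}\label{curve}
\|\cX_1\|\le1,\qquad \E\|\cX_1-\Pi_k\cX_1\|^2\le Lk^{1-2r}\quad\forall k\ge1.
\end{equation}

\item[\textit{Conditions on the linear covariates.}] For every unit vector $u\in\R^p$,
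\begin{equation}\label{design}
\E e^{(u^\top X_1)^2/L^2}\le2,\qquad \E\big(e^{(u^\top\eta_1)^2/L^2}\mid\mathcal Z_1\big)\le2,\qquad \E(u^\top\eta_1)^2\ge1/L.
\end{equation}

\item[\textit{Conditions on the parameters.}] For a sequence $b_n>0$,
\begin{equation}\label{param}
s\ell^2\le Ln,\qquad b_n\le|\beta_{0j}|\le L\quad\forall j\in S.
\end{equation}

\item[\textit{Conditions on the errors.}] One of the following holds:
\begin{align}
&\E\big(e^{\varepsilon_1^2/L^2}\mid X_1,\cX_1\big)\le2;\label{E1}\\
&\E\big(|\varepsilon_1|^{r_\varepsilon}\mid X_1,\cX_1\big)\le L\ \text{ for a fixed } r_\varepsilon>4,\ \text{ and } s^2=o(n).\label{E2}
\end{align}

\item[\textit{Conditions on the penalty.}] The function $\Pen$ is concave and nondecreasing, and
\begin{equation}\label{pen}
\tfrac12\lambda\min(t,\lambda)\le\Pen(t)\le\lambda t\quad\forall t\ge0.
\end{equation}
\end{description}

\begin{remark}\label{r:ass}
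For $r=1/2$, condition (\ref{curve}) only says that the curve is bounded. For $r>1/2$ it amounts to covariance eigenvalues of order $O(k^{-2r})$. Condition (\ref{pen}) covers the SCAD, capped-$\ell_1$ and Lasso penalties. When the index has a density bounded above and below, the restriction $\alpha>1/2$ is also implied by the bandwidth conditions of Novo et al.\ (2021).

We need no small-ball or entropy condition, no smoothness of $\E(X_1\mid\mathcal Z_1)$, and no independence between $\eta_1$ and $\varepsilon_1$. The two sets of hypotheses are nevertheless not nested. We use sub-Gaussian vectors and conditional moment bounds, a single concave penalty, and a known H\"older class for $m$. We also bound from below the whole matrix $\E\eta_1\eta_1^\top$, not only its $S\times S$ block. Some condition of this last kind is unavoidable for an estimator, as the example of a duplicated covariate shows.
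\end{remark}

\subsection{Results}

Let $\Pen'$ denote the right derivative and, as in Fan and Lv (2011), evaluate it at half the minimal signal:
\[
\delta_n=\Pen'(b_n/2),\qquad u_n=\sqrt{s_n}\,(n^{-1/2}+\delta_n).
\]
All statements in probability are uniform over the models that satisfy the assumptions with the given constants and sequences. We begin with the rate and the selection property.

\begin{theorem}\label{upper}
In Setting (I) or (F), assume (\ref{curve})--(\ref{param}), (\ref{pen}), and (\ref{E1}) or (\ref{E2}). For each sufficiently large constant $C_0$ there is a constant $C_1$ with the following property. If
\begin{equation}\label{tuning}
\lambda\ge C_1(\tau+\psi_n+s\tau^2)\qquad\text{and}\qquad b_n\ge C_1\lambda,
\end{equation}
then $\cQ$ attains its minimum with probability tending to one, and any global minimizer satisfies
\[
\|\widehat\beta_0-\beta_0\|=O_p(u_n+\psi_n).
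\]
If also $\sqrt{s}\,\delta_n\le\lambda/C_1$, then $\PP(\widehat S=S)\to1$.
\end{theorem}

\begin{remark}
In the range of Novo et al.\ (2021), namely Setting (I) with $v_n=o(1/n)$ and $p=o(n^{1/2})$, Theorem \ref{upper} gives the rate $u_n$ for a global minimizer. The bound $\|\widehat\theta_0-\theta_0\|\le2v_n$ holds by construction. In that range (\ref{tuning}) allows signals of order $n^{-1/2}\log n$, whereas their conditions, with a common tuning parameter, require $b_n\gg u_n+n^{-1/2+1/r_\varepsilon}\log n$. Theorem \ref{upper} also permits $\log p$ of order $\sqrt{n/s}$ and, in Setting (F), a completely unknown direction.
\end{remark}

The next result shows that no procedure avoids the term $\psi_n$. For either setting, let $\mathfrak P_n$ be the collection of all models (\ref{eq:model}), that is, laws together with parameters, that satisfy (\ref{curve})--(\ref{E1}).

\begin{theorem}[Minimax lower bound]\label{lower}
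In Setting (I) or (F), let $s\ell^2\le Ln$ and $b_n\le1/2$. There is a constant $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathfrak P_n}\ \PP\Big(\|\check\beta-\beta_0\|\ge c\big(\sqrt{s_n/n}+\psi_n\big)\Big)\ge\frac17 .
\]
If moreover $b_n\le c\psi_n$, then $\liminf_n\inf_{\check S}\sup_{\mathfrak P_n}\PP(\check S\ne S)\ge1/2$. The infima run over all estimators.
\end{theorem}

\begin{corollary}\label{cor}
Let $s\ell^2\le Ln$ and $C(\tau+\psi_n+s\tau^2)\le b_n\le1/2$, with $C$ a large enough constant. Then the minimax rate in probability over $\mathfrak P_n$ is
\[
\sqrt{s_n/n}+\psi_n ,
\]
and it is attained by $\widehat\beta_0$ with the SCAD penalty. In particular:
\begin{enumerate}
\item[A)] In Setting (I), the oracle rate is attainable if and only if $v_n=O\big((s_n/n)^{1/(2\alpha)}\big)$.
\item[B)] In Setting (F) with no information on the direction ($v_n=2$), the situation is as follows.
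\end{enumerate}
\begin{center}\upshape
\begin{tabular}{|l|l|l|}
\hline
Regime&Minimax rate&Oracle rate attainable\\\hline
$\alpha=1$, or $\alpha r>1/2$&$\sqrt{s_n/n}$&always\\
$\alpha r=1/2$, $\alpha<1$&$\sqrt{\{s_n+(\log n)^{2-\alpha}\}/n}$&iff $(\log n)^{2-\alpha}=O(s_n)$\\
$\alpha r<1/2$&$\sqrt{s_n/n}+n^{-\alpha r}$&iff $n^{1-2\alpha r}=O(s_n)$\\\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
Signals of order $\sqrt{\log(p-s)/n}$ are needed for selection already in the Gaussian linear model (Wainwright 2009). Together with Theorem \ref{lower}, this shows that the smallest signal allowed by (\ref{tuning}) has the optimal order $\tau+\psi_n$ whenever $p\ge n$ and $s^2\ell=O(n)$.
\end{remark}

\begin{remark}
These results concern statistical accuracy. We give no fast algorithm for $W$, (\ref{pilot}) or (\ref{Q}), and no limit distribution. Optimality refers to the class $\mathfrak P_n$. Whether extra smoothness of $\E(X_1\mid\mathcal Z_1)$ reduces $\psi_n$ is not studied here.
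\end{remark}

\appendix
\section{Proofs}\label{proofs}

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $L,\alpha,r,r_\varepsilon$ and, from Step 1 below onwards, on $C_0$; they never depend on $C_1$. We take $n$ large and abbreviate ``with probability tending to one'' by whp. The lemmas are in Appendix \ref{lemmas}.

\subsection{Proof of Theorem \ref{upper}}

By Lemma \ref{feasible} and the minimality of $A(W)$, there is a constant $A$ such that whp (\ref{W1})--(\ref{W4}) and (\ref{Xbounds}) hold. This event is determined by the covariates. Put
\[
\Xi=\Omega(\varepsilon)+\widehat\rho+s\tau^2 .
\]
By (\ref{param}), $s\tau^2\le\sqrt{Ls/n}$ and $s\tau^2\le L/\ell\to0$. Lemma \ref{complexity} therefore gives
\begin{equation}\label{Xi}
\Xi=O_p\big(\sqrt{s/n}+\psi_n\big),\qquad\text{and whp}\quad \Xi\le C(\tau+\psi_n+s\tau^2)\to0 .
\end{equation}
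By Lemma \ref{noise}, whp $\|\varepsilon\|_n\le C$ and, if $C_0$ is large, $\|X^\top\varepsilon/n\|_\infty\le C_0\tau/2$. We work on the intersection of these events.

\medskip\noindent\textit{Step 1: the pilot fit.} Let $f_0\in\mathcal F$ be the true functional effect, and set
\[
\Delta=\bar\beta-\beta_0,\quad d=\bar f-f_0,\quad x=\|\Delta\|,\quad y=\tau\|\Delta\|_1,\quad z=\|X\Delta+d\|_n .
\]
Compare the criterion (\ref{pilot}) at its minimizer and at $(\beta_0,f_0)$. Since $\|\beta_0\|_1-\|\bar\beta\|_1\le2\sqrt s\,x-\|\Delta\|_1$, we get
\begin{equation}\label{basic}
z^2+C_0y\le2\Omega(\varepsilon)+4C_0\sqrt s\,\tau x\le C(\Xi+\sqrt\Xi\,x).
\end{equation}
By (\ref{Xbounds}), $\|d\|_n\le z+C(x+y)$. Hence (\ref{W1})--(\ref{W3}) yield
\begin{align*}
\|W\Delta\|_n^2&=\ip{W\Delta,X\Delta+d}_n-\ip{W\Delta,(X-W)\Delta}_n-\ip{W\Delta,d}_n\\
&\le C(x+y)(z+y+\widehat\rho).
\end{align*}
Also $x\le A\|W\Delta\|_n+A^2y$ by (\ref{W1}). Considering separately $x\le y$ and $x>y$, we obtain $x\le C(z+y+\widehat\rho)$. With (\ref{basic}) this gives $x\le C(\sqrt\Xi+\Xi^{1/4}\sqrt x+\sqrt\Xi\,x)$. As $\Xi\to0$, it follows that
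\begin{equation}\label{pilotrate}
x\le C\sqrt\Xi,\qquad y\le C\Xi,\qquad \|d\|_n\le C\sqrt\Xi .
\end{equation}

\medskip\noindent\textit{Step 2: least squares on the true support.} We have
\[
\widetilde Y=W\beta_0+\varepsilon-R,\qquad R=d+(X-W)\Delta,\qquad \|R\|_n\le C\sqrt\Xi .
\]
By (\ref{W2}), (\ref{W3}) and (\ref{pilotrate}), $|\ip{Wu,R}_n|\le C(\Xi\|u\|+\sqrt\Xi\,\tau\|u\|_1)$ for every $u$. If $u$ has at most $s+1$ nonzero entries, then $\tau\|u\|_1\le\sqrt{2s\tau^2}\,\|u\|$, and so
\begin{equation}\label{sparse}
|\ip{Wu,R}_n|\le C\Xi\|u\|,\qquad \|u\|/(2A)\le\|Wu\|_n\le2A\|u\| .
\end{equation}
Let $W_j$ be the $j$th column of $W$, and $W_S$ the submatrix of columns in $S$. Vectors indexed by a subset are padded with zeros when needed. By (\ref{sparse}), $H=W_S^\top W_S/n$ satisfies $\|H^{-1}\|\le4A^2$. Define
\[
\beta^o=H^{-1}W_S^\top\widetilde Y/n=\beta_0+H^{-1}W_S^\top(\varepsilon-R)/n,\qquad \widehat\varepsilon=\widetilde Y-W\beta^o ,
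\]
with $\beta^o=0$ if $S$ is empty. The matrix $W$ is a function of the covariates. Given these, the mean of $\|H^{-1}W_S^\top\varepsilon/n\|^2$ is at most $C\,\mathrm{tr}(H^{-1})/n\le Cs/n$. Moreover $\|H^{-1}W_S^\top R/n\|\le C\Xi$ by (\ref{sparse}). Thus (\ref{Xi}) gives
\begin{equation}\label{oracle}
\|\beta^o-\beta_0\|=O_p\big(\sqrt{s/n}+\psi_n\big).
\end{equation}

Let $e_j$ be the coordinate vectors. Put $a_j=H^{-1}e_j$ for $j\in S$, and $a_j=e_j-H^{-1}W_S^\top W_j/n$ for $j\notin S$. Each $a_j$ depends only on the covariates, is supported in $S\cup\{j\}$, and has norm at most $C$. The vector $\widehat\varepsilon$ is the projection of $\varepsilon-R$ orthogonally to the columns of $W_S$. Therefore $\ip{Wa_j,\varepsilon-R}_n$ equals $\beta^o_j-\beta_{0j}$ for $j\in S$, and equals $\ip{W_j,\widehat\varepsilon}_n$ for $j\notin S$. By Lemma \ref{noise}, (\ref{Xi}) and (\ref{sparse}), whp
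\begin{equation}\label{nu}
\|\beta^o-\beta_0\|_\infty\le\nu,\qquad \|W^\top\widehat\varepsilon/n\|_\infty\le\nu,\qquad W_S^\top\widehat\varepsilon=0,\qquad\|\widehat\varepsilon\|_n\le C,
\end{equation}
where $\nu=C(\tau+\psi_n+s\tau^2)\le C\lambda/C_1$.

\medskip\noindent\textit{Step 3: global minimizers.} The rest of the proof is deterministic, in the spirit of Zhang and Zhang (2012), and $C_1$ is taken large. Let $\cQ(\beta)\le\cQ(\beta^o)$, and put
\[
u=\beta-\beta^o,\qquad T=\{j\notin S:|u_j|>\lambda\},\qquad U=\{j\notin S:|u_j|\le\lambda\}.
\]
By (\ref{param}), (\ref{pen}) and (\ref{nu}), $\lambda^2|T|+\lambda\|u_U\|_1\le2\cQ(\beta^o)\le C(1+s\lambda)$. Multiplying by $\tau^2/\lambda^2$ and using (\ref{tuning}), we find
\[
\tau^2|T|\le C/C_1,\qquad \tau^2\|u_U\|_1\le C\lambda/C_1 .
\]
Since $\|u\|_1\le\sqrt{s+|T|}\,\|u\|+\|u_U\|_1$, (\ref{W1}) gives $\|Wu\|_n\ge\|u\|/(2A)-A\tau\|u_U\|_1$. Hence, with $\kappa=1/(32A^2)$,
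\begin{equation}\label{g1}
\tfrac12\|Wu\|_n^2\ge2\kappa\|u\|^2-\tfrac14\lambda\|u_U\|_1 .
\end{equation}
By (\ref{nu}) and the inequality $\|u_T\|_1\le\|u_T\|^2/\lambda$,
\begin{equation}\label{g2}
\ip{Wu,\widehat\varepsilon}_n\le\tfrac14\lambda\|u_U\|_1+\kappa\|u_T\|^2 .
\end{equation}
Next, for $j\in S$,
\begin{equation}\label{g3}
\Pen(|\beta_j^o|)-\Pen(|\beta_j|)\le\delta_n|u_j|+\kappa u_j^2 .
\end{equation}
If $|\beta_j|\ge b_n/2$, this follows from concavity. Otherwise $|u_j|\ge b_n/2-\nu\ge C_1\lambda/4$, and the left side is at most $\lambda|u_j|\le4u_j^2/C_1$. Finally, $\sum_{j\notin S}\Pen(|u_j|)\ge\lambda\|u_U\|_1/2$. Combining this with (\ref{g1})--(\ref{g3}) gives
\[
0\ge\cQ(\beta)-\cQ(\beta^o)\ge\kappa\|u\|^2-\sqrt s\,\delta_n\|u\| .
\]
So the sublevel set $\{\cQ\le\cQ(\beta^o)\}$ lies within distance $\sqrt s\,\delta_n/\kappa$ of $\beta^o$. The continuous function $\cQ$ therefore attains its minimum, and the rate follows from (\ref{oracle}).

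\medskip\noindent\textit{Step 4: selection.} Assume $\sqrt s\,\delta_n\le\lambda/C_1$, and let $u=\widehat\beta_0-\beta^o$. Then $\|u\|\le C\lambda/C_1$. Hence $T$ is empty, and $|\widehat\beta_{0j}|\ge b_n-\nu-\|u\|>0$ on $S$. For $w=u_{S^c}$,
\begin{align*}
0\ge\cQ(\widehat\beta_0)-\cQ(\widehat\beta_0-w)&=\tfrac12\|Ww\|_n^2-\ip{Ww,\widehat\varepsilon-Wu_S}_n+\sum_j\Pen(|w_j|)\\
&\ge(\lambda/2-\nu-4A^2\|u\|)\,\|w\|_1 .
\end{align*}
The last bracket is positive, so $w=0$. $\blacksquare$

\subsection{Proof of Theorem \ref{lower}}

We bound the two terms separately and use, for each $n$, the larger one. A \emph{sign} is a uniform variable on $\{-1,1\}$. We use the standard implication
\begin{equation}\label{subg}
\E e^{tZ}\le e^{\sigma^2t^2/2}\ \ \forall t\quad\Longrightarrow\quad \E e^{aZ^2}\le(1-2a\sigma^2)^{-1/2}\quad(0\le2a\sigma^2<1).
\end{equation}
In all the models below, the variables in (\ref{design}) and (\ref{E1}) satisfy its hypothesis with $\sigma^2\le2$, conditionally where required, by Hoeffding's lemma or by normality. Since $L\ge3$, the exponential moment conditions hold.

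\medskip\noindent\textit{Step 1: the term $\sqrt{s/n}$.} Take $\cX=0$, $m=0$, independent signs as covariates and independent $N(0,1)$ errors. Put the uniform prior on the vectors with $\beta_{0j}=1\pm1/(2\sqrt n)$ for $j\le s$ and $\beta_{0j}=0$ for $j>s$. Two vectors that differ in one coordinate give samples with Kullback--Leibler divergence $1/2$, hence total variation at most $1/2$. Round each of the first $s$ coordinates of an estimator to the nearer admissible value. Each is then wrong with probability at least $1/4$. The number of errors is at most $s$ and has mean at least $s/4$, so it is at least $s/8$ with probability at least $1/7$. On that event $\|\check\beta-\beta_0\|^2\ge s/(32n)$.

\medskip\noindent\textit{Step 2: reduction to one covariate.} Write $(Y^0,X^1,\cX)$ for a generic observation with a single linear covariate $X^1$. We shall construct a null model with coefficient $0$ and a family of alternatives with a common coefficient $-\gamma$, where $c\psi_n\le\gamma\le1/2$. The total variation between the null sample and a mixture of the alternative samples will tend to zero.

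This suffices. Append independent signs $X^2,\dots,X^p$ and set $Y=Y^0+\sum_{j=1}^sX^j$. The resulting models lie in $\mathfrak P_n$, the total variation is unchanged, and the two values of $\beta_0$ are $\gamma$ apart. So every estimator errs by at least $\gamma/2$, with probability at least $1/2-o(1)$, in one of these models. If $b_n\le\gamma$, take instead $Y=Y^0+\sum_{j=2}^sX^j$. The two supports then differ, which proves the assertion on selection.

\medskip\noindent\textit{Step 3: Setting (I).} Let $\theta_*,\phi_1,\phi_2$ be orthonormal, and let $\zeta_1,\zeta_2$ be independent signs. Put
\[
\cX=\tfrac12(\zeta_1\phi_1+\zeta_2\phi_2),\qquad X^1=\zeta_2-\zeta_1,\qquad \theta_l=(1-v^2/4)^{1/2}\theta_*+\tfrac v2\phi_l\in\Theta_n .
\]
Take $m(t)=\mathrm{sgn}(t)|t|^\alpha$, which is in $\mathcal M$, and $\gamma=(v/4)^\alpha$. Then
\[
m(\ip{\theta_1,\cX})=\gamma\zeta_1=-\gamma X^1+m(\ip{\theta_2,\cX}).
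\]
With independent $N(0,1)$ errors the two models have the same law. In both, the residual of $X^1$ given the index is a sign independent of the index, and (\ref{curve}) holds.

\medskip\noindent\textit{Step 4: Setting (F), construction.} We place the same hidden random function in the conditional means of covariate and response, a device used by Robins et al.\ (2009) and Hu and Simchi-Levi (2026). The point here is to realize it, at many scales simultaneously, with a single index and a single link.

In the critical case let $\mathcal K$ be the set of powers of $64$ in $[\sqrt n,n]$. Otherwise let $\mathcal K=\{n\}$. Put $M=|\mathcal K|$. In the critical case $M$ is of order $\log n$, and $r>1/2$. Take orthonormal vectors $\phi_{K,l,a}$ orthogonal to $\theta_*$, for $K\in\mathcal K$, $l\le3$ and $a\le K$. Let $\zeta_K$ be signs and let $I_{K,l}$ be uniform on $\{1,\dots,K\}$, all independent. For a small constant $c_1>0$ put
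\[
\cX=c_1\sum_{K\in\mathcal K}K^{1/2-r}\zeta_K\sum_{l=1}^3\phi_{K,l,I_{K,l}} .
\]
Then $\|\cX\|^2=3c_1^2\sum_KK^{1-2r}\le1$. The vectors with $K\le k/6$ span at most $k$ dimensions, and the remaining part of $\cX$ has squared norm at most $Cc_1^2k^{1-2r}$. So (\ref{curve}) holds. Note that $\cX$ determines all the $\zeta_K$ and $I_{K,l}$.

For an array $\omega=(\omega_{K,l,a})$ with entries $\pm1$, define
\[
\theta_\omega=(1-v^2/4)^{1/2}\theta_*+\frac v2\sum_K(3MK)^{-1/2}\sum_{l,a}\omega_{K,l,a}\phi_{K,l,a}\in\Theta_n .
\]
Its index is $\ip{\theta_\omega,\cX}=\sum_Kh_KD_K$, where
\[
h_K=c_1v(12M)^{-1/2}K^{-r},\qquad D_K=\zeta_K\sum_{l=1}^3\omega_{K,l,I_{K,l}}\in\{-3,-1,1,3\}.
\]
Let $\chi(3)=\chi(-1)=1$ and $\chi(1)=\chi(-3)=-1$. Then
\[
V_K^\omega:=\chi(D_K)=\zeta_K\prod_{l=1}^3\omega_{K,l,I_{K,l}} .
\]
Put $\mu_K=h_K^\alpha/2$ and $\pi_K=\frac18\sqrt{K/n}$. For $K\in\mathcal K$ we have $K^{-\alpha r}\le\sqrt{K/n}$. So, for small $c_1$,
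\begin{equation}\label{small}
0\le\mu_K\le\pi_K,\qquad\sum_K\pi_K\le1/7 .
\end{equation}

On the finite set of possible indices define $m(\sum_Kh_KD_K)=\sum_K\mu_K\chi(D_K)$. Successive $h_K$ decrease by a factor of at least $8$. If two digit strings first differ at $K$, their indices differ by at least $2h_K-6h_K/7\ge h_K$. The corresponding values of $m$ differ by at most $\sum_{K'\ge K}h_{K'}^\alpha\le2h_K^\alpha$. Thus $m$ is well defined and $\alpha$-H\"older with constant $2$. The extension $t\mapsto\min_{t'}\{m(t')+2|t-t'|^\alpha\}$, truncated to $[-1,1]$, belongs to $\mathcal M$.

Now set
\[
f_\omega=m(\ip{\theta_\omega,\cX})=\sum_K\mu_KV_K^\omega,\qquad g_\omega=\sum_K\pi_KV_K^\omega,\qquad\gamma=\sum_K\pi_K\mu_K .
\]
Then $\gamma\le1/49$, and
\[
\gamma=c\,v^\alpha M^{-\alpha/2}n^{-1/2}\sum_KK^{1/2-\alpha r}\ge c\psi_n .
\]
Under the null law $P_0$, let $X^1$ and $Y^0$ be independent signs, independent of $\cX$; the coefficient and the link are zero. Under $P_\omega$, let $X^1,Y^0$ take values in $\{-1,1\}$ with
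\[
\E(X^1\mid\cX)=g_\omega,\qquad\E(Y^0\mid X^1,\cX)=-\gamma X^1+f_\omega .
\]
By (\ref{small}) these laws exist. Under each of them $X^1$ is marginally a sign and has conditional variance at least $48/49$. So all the assumptions hold.

\medskip\noindent\textit{Step 5: Setting (F), the mixture.} The density of $P_\omega$ with respect to $P_0$ is
\begin{align*}
\Lambda_\omega&=(1+X^1g_\omega)\{1+Y^0(f_\omega-\gamma X^1)\}\\
&=1+X^1g_\omega+Y^0(f_\omega-\gamma g_\omega)+X^1Y^0(g_\omega f_\omega-\gamma).
\end{align*}
The choice of $\gamma$ removes the diagonal terms of $g_\omega f_\omega$:
\[
g_\omega f_\omega-\gamma=\sum_{K<K'}(\pi_K\mu_{K'}+\pi_{K'}\mu_K)V^\omega_KV^\omega_{K'} .
\]
For two arrays put $B_{K,l}=K^{-1}\sum_a\omega_{K,l,a}\omega'_{K,l,a}$ and $B_K=B_{K,1}B_{K,2}B_{K,3}$. Then $\E_0V_K^\omega V_K^{\omega'}=B_K$. The variables $1,X^1,Y^0,X^1Y^0$ are orthonormal under $P_0$, and the independent signs $\zeta_K$ cancel all other cross terms. Hence
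\begin{align*}
0\le\E_0\Lambda_\omega\Lambda_{\omega'}&=1+\sum_K\{\pi_K^2+(\mu_K-\gamma\pi_K)^2\}B_K+\sum_{K<K'}(\pi_K\mu_{K'}+\pi_{K'}\mu_K)^2B_KB_{K'}\\
&\le1+3\sum_K\pi_K^2|B_K|,
\end{align*}
where we used (\ref{small}).

Let $\bar P$ be the uniform mixture of the laws $P_\omega^{\otimes n}$, and let $\omega,\omega'$ be independent and uniform. The $B_{K,l}$ are then independent averages of $K$ independent signs. Since $3n\pi_K^2\le K/16$,
\[
1+\chi^2(\bar P,P_0^{\otimes n})=\E_{\omega,\omega'}(\E_0\Lambda_\omega\Lambda_{\omega'})^n\le\prod_K\E e^{K|B_K|/16}.
\]
As $|B_{K,3}|\le1$, convexity gives
\[
e^{K|B_K|/16}\le1+|B_{K,3}|\exp\{K(B_{K,1}^2+B_{K,2}^2)/32\}.
\]
By (\ref{subg}), the mean of the right side is at most $1+2K^{-1/2}$. Finally $\sum_KK^{-1/2}\le2n^{-1/4}$. So the chi-square divergence, and with it the total variation, tends to zero. $\blacksquare$

\subsection{Proof of Corollary \ref{cor}}

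Take the SCAD penalty with parameter $a>2$, enlarge $C_1$ so that $C_1\ge2a$, and put $\lambda=C_1(\tau+\psi_n+s\tau^2)$. If the constant in the corollary is at least $C_1^2$, then (\ref{tuning}) holds and $b_n/2\ge a\lambda$, so $\delta_n=0$. Theorems \ref{upper} and \ref{lower} then give the same rate. Statements A and B follow from (\ref{psi}). $\blacksquare$

\section{Technical lemmas}\label{lemmas}

The first lemma is a known consequence of Talagrand's majorizing measure theorem. The others use (\ref{curve})--(\ref{param}), and (\ref{E1}) or (\ref{E2}).

\begin{lemma}[see Vershynin 2018, Sections 8.5--8.6]\label{talagrand}
Let $\xi\in\R^n$ have independent centred entries with $\E e^{\xi_i^2/K^2}\le2$, and let $T\subset\R^n$ be bounded and symmetric. There is a universal constant $C$ such that, for every $x\ge0$, with probability at least $1-2e^{-x}$,
\[
\sup_{t\in T}\xi^\top t\le CK\Big(\E\sup_{t\in T}G^\top t+\sqrt x\,\sup_{t\in T}\|t\|\Big).
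\]
\end{lemma}

The next lemma is the source of $\psi_n$. Its proof adapts the dyadic treatment of ellipsoids in generic chaining (Talagrand 2014). For related bounds with Lipschitz links, see Golowich et al.\ (2018) and Chu and Raginsky (2023).

\begin{lemma}\label{complexity}
Let $(\xi_i,\cX_i)$ be iid with $\E(\xi_1\mid\cX_1)=0$ and $\E(\xi_1^2\mid\cX_1)\le1$. Then
\[
\E\Omega(\xi)\le C(n^{-1/2}+\psi_n),\qquad\mathrm{Var}\,\Omega(\xi)\le C/n .
\]
Consequently $\Omega(\varepsilon)$ and $\widehat w$ are $O_p(n^{-1/2}+\psi_n)$, and whp they are at most $C(\tau+\psi_n)$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{complexity}.} Products of vectors are taken entrywise. By symmetrization,
\[
\E\Omega(\xi)\le4\E\sup_{f\in\mathcal F}|\ip{\omega,\xi f}_n|,
\]
where $\omega$ is an independent vector of independent signs. Condition on the $(\xi_i,\cX_i)$.

The operator $\widehat\Gamma=n^{-1}\sum_i\xi_i^2\,\cX_i\otimes\cX_i$ has rank at most $n$ and trace at most $\|\xi\|_n^2$. Let $\widehat\gamma_1\ge\widehat\gamma_2\ge\cdots$ be its eigenvalues, and let $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$, let $\mathcal H_j$ be spanned by the eigenvectors numbered $2^j,\dots,2^{j+1}-1$, and put $\sigma_j^2=\widehat\gamma_{2^j}$. The operator vanishes on the orthogonal complement of these spaces.

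Let $f\in\mathcal F$ come from $(m,\theta)$, and let $z_j$ be the projection of $\theta-\theta_*$ on $\mathcal H_j$. Let $\varrho_j$ be the smallest element of $\{v2^{-i}:0\le i\le j\}$ that is at least $\|z_j\|$. Then $\varrho_j\le2\|z_j\|+v2^{-j}$, so $\sum_j\varrho_j^2\le Cv^2$.

For $k\ge j$, approximate $z_j$ by a point $z_{j,k}$ of a fixed $\varrho_j2^{j-k}$-net of the ball of radius $\varrho_j$ in $\mathcal H_j$. By the volume bound, the nets can be chosen so that $z_{j,k}$ takes at most $(j+1)(3\cdot2^{k-j})^{2^j}$ values as $\theta$ varies. Hence $\theta_k=\theta_*+\sum_{j\le k}z_{j,k}$ takes at most $\exp(C2^k)$ values, and
\[
\|\widehat\Gamma^{1/2}(\theta-\theta_k)\|\le\sum_{j\le J}\sigma_j\varrho_j\min(1,2^{j-k}).
\]
Approximate $m$ within $2^{-k\alpha}$ in the uniform norm by a point $m_k$ of a fixed subset of $\mathcal M$ of size $\exp(C2^k)$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Extend all links by their endpoint values outside $[-1,1]$. Put $f_k=(m_k(\ip{\theta_k,\cX_i}))_i$ for $0\le k\le J$, and $f_{-1}=0$. Let $E_k=\|\xi(f-f_k)\|_n$. Then $E_{-1}\le L\|\xi\|_n$, and H\"older's inequality gives
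\[
E_k\le2^{-k\alpha}\|\xi\|_n+L\|\xi\|_n^{1-\alpha}\sum_{j\le J}(\sigma_j\varrho_j)^\alpha\min(1,2^{\alpha(j-k)}).
\]

Let $Z$ be the smallest number such that, for all $f$ and all $0\le k\le J$,
\[
|\ip{\omega,\xi(f_k-f_{k-1})}_n|\le Z\,(2^k/n)^{1/2}\,\|\xi(f_k-f_{k-1})\|_n .
\]
By Hoeffding's inequality, $\PP_\omega(Z>t)\le2\sum_{k\ge0}\exp\{(C-t^2/2)2^k\}$, so $\E_\omega Z\le C$. The last remainder satisfies $|\ip{\omega,\xi(f-f_J)}_n|\le E_J\le2(2^J/n)^{1/2}E_J$. Summing the chain and using $\alpha>1/2$, we get
\begin{align*}
|\ip{\omega,\xi f}_n|&\le\frac{C(1+Z)}{\sqrt n}\sum_{k=-1}^J2^{k/2}E_k\\
&\le\frac{C(1+Z)}{\sqrt n}\Big\{\|\xi\|_n+\|\xi\|_n^{1-\alpha}\sum_{j\le J}2^{j/2}(\sigma_j\varrho_j)^\alpha\Big\}.
\end{align*}
Let $q=2/(2-\alpha)\le2$. By H\"older's inequality the last sum is at most $Cv^\alpha\{\sum_j(2^{j/2}\sigma_j^\alpha)^q\}^{1/q}$, which does not depend on $f$. Since $\E\|\xi\|_n^2\le1$, we also have $\E(\|\xi\|_n^{1-\alpha}\sigma_j^\alpha)^q\le(\E\sigma_j^2)^{\alpha q/2}$. By Jensen's inequality,
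\begin{equation}\label{chain}
\E\Omega(\xi)\le\frac C{\sqrt n}\Big[1+v^\alpha\Big\{\sum_{j\le J}2^{jq/2}(\E\sigma_j^2)^{\alpha q/2}\Big\}^{1/q}\Big].
\end{equation}

If $\alpha=1$, the sum equals $\E\sum_j2^j\sigma_j^2\le2\E\,\mathrm{tr}\,\widehat\Gamma\le2$, and we are done. Now let $\alpha<1$. We have $\E\sigma_0^2\le1$. For $j\ge1$ and $k=2^{j-1}$, Ky Fan's principle gives
\[
k\sigma_j^2\le\sum_{l>k}\widehat\gamma_l\le n^{-1}\sum_i\xi_i^2\|\cX_i-\Pi_k\cX_i\|^2 .
\]
So $\E\sigma_j^2\le C2^{-2jr}$ by (\ref{curve}). The factor multiplying $v^\alpha$ in (\ref{chain}) is thus at most $C\{\sum_{j\le J}2^{jq(1/2-\alpha r)}\}^{1/q}$. This is of order $1$, $(\log n)^{1-\alpha/2}$ or $n^{1/2-\alpha r}$, according as $\alpha r$ is greater than, equal to or less than $1/2$. The bound on the mean follows in Setting (F), and hence in Setting (I), where $\psi_n$ is larger.

Replacing observation $i$ by an independent copy changes $\Omega(\xi)$ by at most $2L(|\xi_i|+|\xi_i'|)/n$. The Efron--Stein inequality gives the variance bound. Apply both bounds to a constant multiple of $\varepsilon$ and to $G$, and note that $\widehat w$ is a conditional expectation of $\Omega(G)$. Since $n\tau^2\to\infty$, the inequalities of Markov and Chebyshev give the last assertions. $\blacksquare$

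\medskip
The following lemma is the usual sorting argument of sparse recovery. A vector is $k$-sparse if it has at most $k$ nonzero entries.

\begin{lemma}\label{blocks}
Let $\Phi$ be a seminorm on $\R^p$, and let $a,b\ge0$. Suppose that $\Phi(u)\le(a+b\sqrt k)\|u\|$ for all $k\le p$ and all $k$-sparse $u$. Then $\Phi(u)\le2a\|u\|+3b\|u\|_1$ for all $u$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{blocks}.} For $u\ne0$ take $k=\lceil\|u\|_1^2/\|u\|^2\rceil$. Order the entries by decreasing modulus and split $u$ into consecutive blocks $u^{(l)}$ of size $k$. Then $\|u^{(l+1)}\|\le\|u^{(l)}\|_1/\sqrt k$, so $\sum_l\|u^{(l)}\|\le2\|u\|$. Also $\sqrt k\|u\|\le\sqrt2\|u\|_1$. The triangle inequality concludes. $\blacksquare$

\begin{lemma}\label{feasible}
Let $\eta$ be the matrix with rows $\eta_i^\top$. Then whp $A(\eta)\le C$ and
\begin{equation}\label{Xbounds}
\|Xu\|_n\le CN(u)\quad\forall u\in\R^p,\qquad\textstyle\max_jn^{-1}\sum_iX_{ij}^4\le C .
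\end{equation}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{feasible}.} Choose a $1/4$-net of the unit sphere of each $k$-dimensional coordinate subspace. For a given $k$ these nets can be taken with at most $(9p)^k\le e^{4k\ell}$ points in all.

Let $V,V'\in\{X,\eta,X-\eta\}$, and put $B(u,u')=\ip{Vu,V'u'}_n-\E\ip{Vu,V'u'}_n$. By (\ref{design}) and Bernstein's inequality, for fixed unit vectors, $|B(u,u')|\le C(\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$. Take $x=5(k+k')\ell$ and a union bound over the nets and over $k,k'$. Then whp, for all $k,k'$ and all unit vectors $u,u'$ that are $k$- and $k'$-sparse,
\[
|B(u,u')|\le C\{\tau\sqrt{k+k'}+\tau^2(k+k')\}.
\]
In particular $\|Vu\|_n\le C(1+\tau\sqrt k)$. It follows that
\[
|B(u,u')|\le C\tau\big(\sqrt k+\sqrt{k'}+\tau\sqrt{kk'}\big).
\]
Indeed, use the previous display if $\tau^2\max(k,k')\le1$, and the Cauchy--Schwarz inequality otherwise. Applying Lemma \ref{blocks} in each argument in turn, we get
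\[
|B(u,u')|\le C\tau\{\|u\|_1N(u')+N(u)\|u'\|_1\}\qquad\forall u,u' .
\]
Since $\E\eta_1(X_1-\eta_1)^\top=0$, this is (\ref{W2}) for $\eta$. Taking $V=V'$ gives $\|Vu\|_n\le CN(u)$ and
\[
\|\eta u\|_n^2\ge\|u\|^2/(2L)-C\tau^2\|u\|_1^2 .
\]
This proves (\ref{W1}) for $\eta$ and the first part of (\ref{Xbounds}).

Next apply Lemma \ref{talagrand} to each centred column of $\eta$ and of $X$, with $T$ the unit ball of $\ell_{4/3}^n$ and $x=2\ell$. Whp all these columns have $\ell_4$ norm at most $C(n^{1/4}+\sqrt\ell)$, which is at most $Cn^{1/4}$ by (\ref{param}). As $|\E X_{1j}|\le C$, this proves (\ref{W4}) and the second part of (\ref{Xbounds}).

It remains to prove (\ref{W3}). In Setting (F) let $\cD_0=\cD$. In Setting (I) let $\cD_0\subset\cD$ consist of the differences in which both directions equal $\theta_0$. In both settings $\cD_0$ is determined by $\mathcal Z_1,\dots,\mathcal Z_n$. Given these variables, the entries of $\eta u$ are independent, centred and sub-Gaussian. For $t=2L2^{-j}$ with $0\le j\le\lceil\log_2n\rceil$, consider the seminorm
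\[
\Phi_t(u)=\sup\{|\ip{\eta u,d}_n|:\ d\in\cD_0,\ \|d\|_n\le t\}.
\]
Apply Lemma \ref{talagrand} conditionally, with $x=5k\ell$, at all net points and all $t$. The total failure probability is at most $C\log n\sum_ke^{-k\ell}\to0$. So whp $\Phi_t(u)\le C(\widehat w+t\tau\sqrt k)\|u\|$ for all $t$, all $k$ and all $k$-sparse $u$. By Lemma \ref{blocks}, $\Phi_t(u)\le C(\widehat w\|u\|+t\tau\|u\|_1)$ for all $u$. For $d\in\cD_0$, choose $t$ with $\|d\|_n\le t\le2\|d\|_n+2L/n$. This gives (\ref{W3}) on $\cD_0$.

In Setting (I), each $d\in\cD$ has a companion $d_0\in\cD_0$, built with the same links, such that $\|d-d_0\|_n\le2L(2v)^\alpha\le4L\widehat\rho$. Since $\|\eta u\|_n\le CN(u)$ and $\tau\|u\|_1\le N(u)$, inequality (\ref{W3}) extends to $\cD$. $\blacksquare$

\begin{lemma}\label{noise}
For $j\le p$ let $a_j$ be a function of the covariates, supported in $S\cup\{j\}$, with $\max_j\|a_j\|\le C$ whp. Then whp $\|\varepsilon\|_n\le C$ and
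\[
\|X^\top\varepsilon/n\|_\infty+\max_j|\ip{Wa_j,\varepsilon}_n|\le C\tau .
\]
\end{lemma}

\noindent\textit{Proof of Lemma \ref{noise}.} Under either error condition, $\varepsilon_1^4$ is uniformly integrable over the models considered. So whp $n^{-1}\sum_i\varepsilon_i^4\le C$. Condition on the covariates, on the event where $A(W)\le C$, $\max_j\|a_j\|\le C$ and (\ref{Xbounds}) hold. Let $z$ range over the columns of $X$ and the vectors $Wa_j$. These $2p$ vectors satisfy $\|z\|_n\le C$. Under (\ref{E1}), the sub-Gaussian tail bound and a union bound conclude.

Under (\ref{E2}), let $W_{iS}^\top$ be the $i$th row of $W_S$, and put $H_\varepsilon=n^{-1}\sum_i\varepsilon_i^2W_{iS}W_{iS}^\top$. Its conditional mean has norm at most $C$, by (\ref{W1}). Its mean squared Frobenius distance to that mean is at most $Cn^{-2}\sum_i\|W_{iS}\|^4\le Cs^2/n\to0$, by (\ref{W4}). Thus whp $\|H_\varepsilon\|\le C$.

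For a column $z$ of $X$ or of $W$, the Cauchy--Schwarz inequality and the fourth moment bounds give $\|z\varepsilon\|_n\le C$. Splitting $a_j$ into its part on $S$ and its remaining entry, we conclude that whp $\max_z\|z\varepsilon\|_n\le C$.

Let $x=C'\tau$. By Chebyshev's inequality, $\PP(|\ip{z,\varepsilon}_n|<x/2)\ge1/2$ for each $z$. Symmetrization in probability (van der Vaart and Wellner 1996, Lemma 2.3.7) then gives, with independent signs $\omega$,
\[
\PP\big(\max_z|\ip{z,\varepsilon}_n|>x\big)\le4\PP\big(\max_z|\ip{\omega,z\varepsilon}_n|>x/4\big).
\]
By Hoeffding's inequality the right side is at most $o(1)+16p\,e^{-cC'^2\ell}$. This tends to zero if $C'$ is large. $\blacksquare$

\end{document}
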